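# A short proof of selection consistency and corrected rates for functional linear models with strong heredity and independent predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the two theorems of Feng, Zhang and Tong (2021) on the adaptive group Lasso for functional regression with interactions. Neither can be proved at its published strength. Gaussian counterexamples show that both convergence rates fail even for independent predictors, and that selection consistency can fail for dependent predictors. For independent predictors, we give a short proof of the selection theorem for a local minimizer, under weaker tuning conditions than the published ones. The proof combines the first-order conditions with a variance calculation. If the reparameterized interaction coefficients are also bounded and the penalties on the true effects tend to zero, the same argument gives corrected rates for the global minimizer.

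**Keywords** Functional linear model · Interaction effect · Strong heredity · Group Lasso · First-order conditions · Counterexample

## 1 Introduction

Functional regression relates a scalar response to predictors observed as curves. For a single predictor, Hall and Horowitz (2007) obtained the optimal rate for estimating the slope by functional principal component analysis. With several predictors and their pairwise interactions, the model becomes

$$Y=\sum_{j=1}^p\int\beta_j^*(t)X_j(t)\,dt+\sum_{j<m}\iint\gamma^*_{jm}(s,t)X_j(s)X_m(t)\,ds\,dt+\varepsilon. \tag{1}$$

It obeys strong heredity if $\gamma^*_{jm}\ne0$ implies that $\beta_j^*\neq0$ and $\beta_m^*\ne0$.

For scalar predictors, Choi et al. (2010) enforced heredity by writing each interaction coefficient as a multiple of the product of its parents. For functional predictors without interactions, Lian (2013) proved that the group SCAD is consistent, assuming a lower bound on the eigenvalues of the joint score covariance. Chou and Chiou (2026) use a condition of the same kind for unpenalized estimation with an interaction. Feng et al. (2021) carried the product parameterization over to model (1), and stated convergence rates (their Theorem 1) and selection consistency (their Theorem 2).

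Their proof, the only one we know, follows the approach of Fan and Li (2001). It expands the objective on a small sphere, bounds more than a dozen remainder terms, and imports perturbation results for scores and eigenfunctions. The key step, their Lemma 2, needs a quadratic form to be bounded below uniformly in the dimension. Only an upper bound is shown, and the diagonal entries of that form tend to zero.

In this paper, we work directly with the first-order conditions. They show that each fitted interaction coefficient is a shrunken least squares update, and that each main-effect coefficient solves a scalar quadratic equation. For independent predictors, a variance calculation then bounds the fitted functions at every local minimizer. Selection consistency follows from this boundedness alone, with no rate of convergence. Apart from elementary inequalities, the only result we import is Weyl's inequality for eigenvalues.

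We do not prove the theorems as published, because they are false. We obtain the published selection conclusion after adding independence, and we show that this assumption cannot simply be deleted. The rates must be changed even under independence. Our corrected rates also assume bounded interaction parameters, as the original proof does.

Several devices are borrowed. Checking that a restricted minimizer solves the full problem is the witness method (Wainwright, 2009). Similar manipulations of stationarity equations for products appear in Hoff (2017). Lemma 1 uses the residual argument of Davis and Kahan (1970), and the normalization in Lemma 2 is standard in kernel regression (Caponnetto and De Vito, 2007).

Section 2 describes the estimator and its first-order conditions. Section 3 states the theorems, Sect. 4 gives the counterexamples, and Sect. 5 concludes. The proofs are in the appendices.

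## 2 Estimation methodology

### 2.1 Functional principal component analysis

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$ from a fixed model (1). The $X_j$ are centered random elements of $L^2(\mathcal T)$, with $\mathcal T$ a compact interval. The error is independent of them and has a finite second moment.

The covariance operator $\Sigma_j$ of $X_j$ has eigenvalues $\tau_{j1}>\tau_{j2}>\cdots>0$ and a complete orthonormal system of eigenfunctions $\phi_{jk}$. Put $\xi_{jk}=\langle X_j,\phi_{jk}\rangle$. Let $\beta^*_{jk}$ and $\gamma^*_{jm,kl}$ be the coefficients of the true functions in the bases $\phi_{jk}$ and $\phi_{jk}\otimes\phi_{ml}$.

Write $\tilde X_{ij}=X_{ij}-\bar X_j$ and $\hat\Sigma_j=n^{-1}\sum_i\tilde X_{ij}\otimes\tilde X_{ij}$. The eigenpairs $(\hat\tau_{jk},\hat\phi_{jk})$ of $\hat\Sigma_j$ are ordered decreasingly. We take $\langle\hat\phi_{jk},\phi_{jk}\rangle\ge0$, which does not affect the fitted functions. Let $\hat P_j$ project onto the span of the first $K_j$ empirical eigenfunctions.

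A *term* $g$ is an index $j$ or a pair $jm$, with $|g|=1$ or $2$ respectively. For a pair, $X_g$, $\tilde X_{ig}$, $\Sigma_g$, $\hat\Sigma_g$ and $\hat P_g$ denote tensor products, for example $\hat\Sigma_{jm}=\hat\Sigma_j\otimes\hat\Sigma_m$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_2$ for the Euclidean norm of an array.

### 2.2 Model estimation

The parameter $\theta$ has blocks $\beta_j\in\mathbb R^{K_j}$ and $\alpha_{jm}\in\mathbb R^{K_j\times K_m}$. It determines $f=(f_g)$ through

$$f_j=\sum_k\beta_{jk}\hat\phi_{jk},\qquad f_{jm}=\sum_{k,l}\gamma_{jm,kl}\,\hat\phi_{jk}\otimes\hat\phi_{ml},\qquad \gamma_{jm,kl}=\alpha_{jm,kl}\beta_{jk}\beta_{ml}. \tag{2}$$

Arrays and sums are truncated at $k\le K_j$ and $l\le K_m$ unless indicated otherwise, and the subscripts $mj,lk$ and $jm,kl$ are identified. The true functions are collected in $f^*$, and $\|f\|^2=\sum_g\|f_g\|^2$. With positive, nonrandom tuning parameters, the criterion of Feng et al. (2021), divided by $n$, is

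$$L(\theta)=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_g\langle f_g,\tilde X_{ig}\rangle\Big)^2+\sum_j\lambda_{1j}\|\beta_j\|_2+\sum_{j<m}\lambda_{2,jm}\|\alpha_{jm}\|_2. \tag{3}$$

An estimator $\hat\theta$ yields the functions $\hat\beta_j(t)=\hat f_j(t)$ and $\hat\gamma_{jm}(s,t)=\hat f_{jm}(s,t)$.

Call $g$ *active* if $f_g^*\ne0$. An *oracle estimator* minimizes $L$ with all inactive blocks fixed at zero. Oracle estimators and global minimizers exist because $L$ is continuous and coercive.

### 2.3 First-order conditions

The gradient of the squared loss with respect to $f_g$ is $-2R_g(f)$, where

$$R_g(f)=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_h\langle f_h,\tilde X_{ih}\rangle\Big)\tilde X_{ig}.$$

Let $\hat\theta$ be a local minimizer of $L$ or an oracle estimator. Suppose that all $\hat\tau_{jK_j}>0$, which by Lemma 1 holds with probability tending to one. Taking inverses on the range of $\hat P_g$, define the updates

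$$y_g=\hat f_g+\hat\Sigma_g^{-1}\hat P_gR_g(\hat f). \tag{4}$$

Denote their coordinates in the empirical bases by $y_{jk}$ and $y_{jm,kl}$, and put $e_{jm,kl}=y_{jm,kl}-\hat\gamma_{jm,kl}$. For every block over which we minimize, the chain rule gives

$$2\hat\tau_{jk}\hat\tau_{ml}\hat\beta_{jk}\hat\beta_{ml}\,e_{jm,kl}=\lambda_{2,jm}u_{jm,kl}, \tag{5}$$

$$2\hat\tau_{jk}\Big(y_{jk}-\hat\beta_{jk}+\sum_{m\ne j}\sum_l\hat\tau_{ml}\hat\alpha_{jm,kl}\hat\beta_{ml}\,e_{jm,kl}\Big)=\lambda_{1j}u_{jk}. \tag{6}$$

Here $\|u_g\|_2\le1$, and $u_g$ is the block divided by its norm whenever the block is nonzero.

Multiplying (5) by $\hat\alpha_{jm,kl}$ shows that

$$e_{jm,kl}\hat\gamma_{jm,kl}\ge0,\qquad\text{and hence}\qquad |e_{jm,kl}|+|\hat\gamma_{jm,kl}|=|y_{jm,kl}|. \tag{7}$$

Multiplying (6) by $\hat\beta_{jk}$ gives

$$\hat\beta_{jk}(\hat\beta_{jk}-y_{jk})+\frac{\lambda_{1j}u_{jk}\hat\beta_{jk}}{2\hat\tau_{jk}}=q_{jk},\qquad q_{jk}:=\sum_{m\ne j}\sum_l\hat\tau_{ml}\,e_{jm,kl}\hat\gamma_{jm,kl}\ge0. \tag{8}$$

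Since $u_{jk}\hat\beta_{jk}\ge0$, it follows that

$$\hat\beta_{jk}^2\le y_{jk}^2+2q_{jk}. \tag{9}$$

Relations (7) and (9) hold trivially for blocks fixed at zero.

## 3 Asymptotic properties

Suppose that model (1) obeys strong heredity. Call a pair an *orphan* if one of its parents is inactive. Define

- $a_n$, the largest tuning parameter of an active term;
- $b_n$, the smallest tuning parameter of an inactive term that is not an orphan;
- $c_n$, the largest tuning parameter of an active pair.

An empty maximum is $0$ and an empty minimum is $\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. The conditions of Feng et al. (2021) are the following.

**(A1)** $\int EX_j^4(t)\,dt<\infty$ for all $j$.

**(A2)** For some $a>1$ and $b>a+1/2$, and all $j,k$,
$$C^{-1}k^{-a}\le\tau_{jk}\le Ck^{-a},\qquad\tau_{jk}-\tau_{j,k+1}\ge C^{-1}k^{-a-1},\qquad|\beta^*_{jk}|\le Ck^{-b}.$$

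**(A3)** $E\xi_{jk}^4\le C\tau_{jk}^2$ for all $j,k$.

**(A4)** $K_j\asymp K$ for all $j$, and $K=O(n^{1/(a+2b)})$.

**(A5)** $\sqrt{n/K}\,a_n\to0$ and $\sqrt{n/K}\,b_n\to\infty$.

Their (A3) also requires certain third and fourth moments of the scores of each predictor to factorize. We do not need this, and our Gaussian counterexamples satisfy it. Since $a+2b>2a+2$, condition (A4) gives

$$K^{a+1}/n=O(K^{1-2b}),\qquad K^{2a+2}/n\to0. \tag{10}$$

Under (A1)–(A4), their Theorem 1 asserts that

$$\|\hat f_j-f_j^*\|^2=O_p\{K(\sqrt{K/n}+a_n)^2+K^{1-2b}\}\quad\text{if }\sqrt K a_n\to0, \tag{11}$$

$$\|\hat f_{jm}-f_{jm}^*\|^2=O_p\{K^2(\sqrt{K/n}+a_n)^2+K^{2-4b}\}\quad\text{if }Ka_n\to0. \tag{12}$$

Under (A1)–(A5), their Theorem 2 asserts that, with probability tending to one,

$$\hat f_g=0\quad\text{for every inactive }g. \tag{13}$$

The estimator in these statements is a local minimizer that their Lemma 2 places near the true parameter. We use two further conditions.

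**(A6)** $X_1,\dots,X_p$ are independent.

**(A7)** $|\gamma^*_{jm,kl}|\le C_0|\beta^*_{jk}\beta^*_{ml}|$ for all indices. That is, the true $\alpha$ coefficients are bounded.

The proof of their Lemma 1(iii) uses (A7). It also treats the products $\xi_{jk}\xi_{ml}$ as centered and uncorrelated, with variances $\tau_{jk}\tau_{ml}$. This follows from (A6), but not from (A1)–(A5).

**Theorem 1** *Assume (A1)–(A4), (A6), (A7) and $a_n\to0$, and put $\kappa=(2b-1)/(a+2b)$. Let $\hat\theta$ be a global minimizer of $L$ or an oracle estimator. Then*

*(i)* $\ \|\hat f_j-f_j^*\|^2=O_p(K^{a+2}/n+K^{1-2b}+a_n^2+c_n^\kappa)$;

*(ii)* $\ \|\hat f_{jm}-f_{jm}^*\|^2=O_p(K^{2a+2}/n+K^{1-2b}+a_n^2+c_n^\kappa)$;

*(iii) if $\hat\theta$ is an oracle estimator and $\lambda_{2,jm}=O(n^{-2})$ for every active pair containing $j$, then*
$$\|\hat f_j-f_j^*\|^2=O_p(K^{1-2b}+a_n^2).$$

The bound in part (iii) implies the published bound (11). Its extra tuning condition is compatible with (A5), and is vacuous when $X_j$ enters no true interaction. With (A5) and $K\asymp n^{1/(a+2b)}$, it gives the rate $n^{-(2b-1)/(a+2b)}$ of Hall and Horowitz (2007). Part (i) also implies (11) when $c_n=O(1/n)$ and $K=O(n^{1/(a+2b+1)})$.

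**Theorem 2** *Assume (A1)–(A4), (A6) and $\sqrt n\,b_n\to\infty$, and fix $B>0$. With probability tending to one:*

*(i) every oracle estimator is a local minimizer of $L$;*

*(ii) every local minimizer of $L$ whose orphan blocks satisfy $\|\hat\alpha_{jm}\|_2\le B$ obeys (13);*

*(iii) if also $\sqrt n\,\lambda_{2,jm}\to\infty$ for all orphans, then every local minimizer obeys (13), and the global minimizers are exactly the oracle estimators.*

Part (i) supplies a local minimizer with property (13), and part (ii) covers every local minimizer near the true parameter. The published selection conclusion therefore holds under (A6), with no condition on $a_n$ and a weaker condition on $b_n$. If the assumptions of Theorem 1 also hold and $K\to\infty$, the minimizer in part (i) is consistent. It then selects exactly the true model with probability tending to one.

## 4 Counterexamples

Let $\phi_1=1$ and $\phi_k(t)=\sqrt2\cos\{(k-1)\pi t\}$ for $k\ge2$, on $[0,1]$. In both examples $p=2$, $\varepsilon\sim N(0,1)$, and the predictors are jointly Gaussian, with

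$$\phi_{jk}=\phi_k,\qquad\tau_{jk}=k^{-4},\qquad f_1^*=\sum_{k\ge1}k^{-8}\phi_k,\qquad K_1=K_2=K.$$

We take $a=4$ and $b=8$.

**Model (I).** The predictors are independent, $f_2^*=\phi_1$ and $f_{12}^*=f_1^*\otimes\phi_1$. Set $K=\lfloor n^{1/20}\rfloor$, and let all tuning parameters equal $n^{-1/2}$.

Conditions (A1)–(A7) hold and $Ka_n\to0$. The bounds (11) and (12) read $O_p(n^{-3/4})$ and $O_p(n^{-17/20})$. Both fail, whichever local minimizer is chosen.

**Proposition 1** *In Model (I), with probability tending to one, every local minimizer of $L$ satisfies*
$$\max_{j=1,2}\|\hat f_j-f_j^*\|^2\ge n^{-1/2}\qquad\text{and}\qquad\|\hat f_{12}-f^*_{12}\|^2\ge cn^{-3/4}.$$

The first failure comes from $q_{jk}$ in (8): enlarging a small main-effect coefficient lowers the penalty on its interactions. The second is truncation bias from coefficients with just one index above $K$.

**Model (II).** Let $f_2^*=0$ and $f_{12}^*=0$. Let $\mathrm{corr}(\xi_{1k},\xi_{21})=1/(2k)$ for $k\ge1$, with all other cross-correlations zero. This is a valid covariance structure because $\sum_{k\ge1}(2k)^{-2}<1$. Set $K=\lfloor n^{1/50}\rfloor$, $\lambda_{11}=n^{-1/2}$ and $\lambda_{12}=\lambda_{2,12}=n^{-1/3}$.

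All conditions other than (A6) hold, but (13) fails.

**Proposition 2** *In Model (II), with probability tending to one, every local minimizer of $L$ has $\hat f_2\ne0$.*

## 5 Conclusion

For independent predictors, selection consistency follows from the first-order conditions and a variance bound. With bounded interaction parameters, the same identities yield convergence rates. These differ from the published rates, which are false in general.

Two questions remain. We have not shown that the bounds in Theorem 1(i) and (ii) are sharp. Also, Model (II) uses a slowly growing $K$, as (A4) permits. It leaves open which forms of dependence can be allowed when $K\asymp n^{1/(a+2b)}$.

## Appendix A: Proofs of theorems

We use Lemmas 1–3 of Appendix B. Throughout the appendices we work on events whose probability tends to one, and all stochastic bounds are uniform over the minimizers considered.

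### A.1 Proof of Theorem 1

Put $\delta_n^2=K^{1-2b}+a_n^2$. If $K$ is bounded, the theorem follows from the bound on $\|\hat f\|$ in Lemma 3. Passing to subsequences, we may therefore assume that $K\to\infty$. By Lemma 1, it suffices to bound the errors of the coefficient arrays.

*Step 1: active main effects.* Let $j$ be active, and fix $k_0$ with $\beta^*_{jk_0}\ne0$. By Lemma 3, $y_{jk_0}\to\beta^*_{jk_0}$ in probability.

If $\hat\beta_{jk}=0$, then (5) forces $\hat\alpha_{jm,kl}=0$ for all $m,l$, and (6) becomes $2\hat\tau_{jk}y_{jk}=\lambda_{1j}u_{jk}$. Since $a_n\to0$, this is impossible for $k=k_0$. Hence $\hat\beta_j\ne0$, and consequently $\hat\beta_{jk}=0$ implies $y_{jk}=0$. Define

$$\nu_j=\frac{\lambda_{1j}}{2\|\hat\beta_j\|_2},\qquad x_{jk}=\frac{\hat\tau_{jk}\,y_{jk}}{\hat\tau_{jk}+\nu_j}.$$

Then (8) reads

$$(\hat\tau_{jk}+\nu_j)\hat\beta_{jk}(\hat\beta_{jk}-x_{jk})=\hat\tau_{jk}q_{jk}. \tag{14}$$

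Reverse the signs of $\hat\beta_{jk}$ and of $\hat\alpha_{jm,kl}$ for all $m,l$. This preserves the penalties and the fitted interactions, and changes $L$ by $4\hat\tau_{jk}\hat\beta_{jk}y_{jk}$. Minimality thus gives $\hat\beta_{jk}x_{jk}\ge0$. Together with (14), this places $x_{jk}$ between $0$ and $\hat\beta_{jk}$, so

$$|x_{jk}|\le|\hat\beta_{jk}|,\qquad(\hat\beta_{jk}-x_{jk})^2\le q_{jk}. \tag{15}$$

Now $\hat\tau_{jk}|y_{jk}-x_{jk}|=\nu_j|x_{jk}|\le\lambda_{1j}/2$. Taking $k=k_0$ shows that $\|\hat\beta_j\|_2\ge|x_{jk_0}|\ge c$, and hence $\nu_j\le Ca_n$. Moreover,

$$|x_{jk}-\beta^*_{jk}|\le|y_{jk}-\beta^*_{jk}|+\nu_j|\beta^*_{jk}|/\hat\tau_{jk}\le|y_{jk}-\beta^*_{jk}|+Ca_nk^{a-b}.$$

Since $b-a>1/2$, Lemma 3 yields

$$\|x_j-\beta_j^*\|_2^2=O_p(\delta_n^2). \tag{16}$$

*Step 2: interactions.* Fix a pair and drop the subscript $jm$. We claim that, for $s=0,1$,

$$\sum_{k,l}\hat\tau_{ml}^s|e_{kl}y_{kl}|=O_p(K^{(2-s)a+2}/n+\delta_n^2+c_n^\kappa). \tag{17}$$

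For an inactive pair, this follows from $|e_{kl}|\le|y_{kl}|$ and Lemma 3. For an active pair, both parents are active, and we put

$$\omega_{kl}=|y_{kl}-\gamma^*_{kl}|+C_0|x_{jk}x_{ml}-\beta^*_{jk}\beta^*_{ml}|.$$

By (A2), (A7) and (15),

$$|y_{kl}|\le\omega_{kl}+C\min\{|\hat\beta_{jk}\hat\beta_{ml}|,(kl)^{-b}\}.$$

Entries with $|y_{kl}|\le2\omega_{kl}$ contribute at most $4\sum\hat\tau_{ml}^s\omega_{kl}^2$ to (17). This has the required order by (16) and Lemma 3. For the other entries, $|y_{kl}|$ is at most a constant times the minimum above, so (5) and (7) give

$$|e_{kl}y_{kl}|\le C\min\{c_n|u_{kl}|(kl)^a,(kl)^{-2b}\}\le Cc_n^\kappa|u_{kl}|^\kappa(kl)^{-1}.$$

The last step uses $\min(v,w)\le v^\kappa w^{1-\kappa}$. Hölder's inequality with exponents $2/\kappa$ and $2/(2-\kappa)>1$ gives $\sum|u_{kl}|^\kappa(kl)^{-1}\le C$. This proves (17).

*Step 3: conclusion.* By (7), the case $s=1$ of (17) bounds $\sum_kq_{jk}$. Part (i) follows from (15) and (16) for active $j$, and from (9) and Lemma 3 for inactive $j$. The case $s=0$ bounds $\sum e_{kl}^2$, which with Lemma 3 gives part (ii).

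For part (iii), only active terms matter. For an active pair, put $t_{kl}=\hat\tau_{jk}\hat\tau_{ml}e_{kl}\hat\gamma_{kl}\ge0$. By (14), $t_{kl}\le\hat\tau_{jk}q_{jk}\le C\hat\beta_{jk}^2$, and likewise $t_{kl}\le C\hat\beta_{ml}^2$. Hence, by (5),

$$t_{kl}^2\le C|\hat\beta_{jk}\hat\beta_{ml}|\,t_{kl}\le C\lambda_{2,jm}|u_{kl}\hat\gamma_{kl}|.$$

Since $\|\hat f\|$ is bounded, two applications of the Cauchy–Schwarz inequality give $\sum t_{kl}\le CK\lambda_{2,jm}^{1/2}\le CK/n$. Therefore $\sum_kq_{jk}\le CK^{a+1}/n$. Now apply (10), (15) and (16). □

### A.2 Proof of Theorem 2

Let $\epsilon_n=O_p(n^{-1/2})$ be as in Lemma 2, so that $\epsilon_n=o_p(b_n)$. We use $\|\hat f\|\le C$ from Lemma 3, and the inequality $\|f_{jm}\|\le\|\alpha_{jm}\|_2\|\beta_j\|_2\|\beta_m\|_2$.

For part (i), let $\theta$ be close to an oracle estimator. Setting its inactive blocks to zero gives a parameter $\theta^0$ with functions $f^0$. By heredity, $f^0_g=f_g$ for active $g$. For inactive $g$ we have $f^0_g=f_g^*=0$, so Lemma 2 gives $\|R_g(f^0)\|\le C\epsilon_n$.

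Let $N$ be the sum of the norms of the inactive blocks of $\theta$ other than orphans. An orphan with inactive parent $j$ has $\|f_{jm}\|\le C\|\beta_j\|_2$, so $\sum_{g\text{ inactive}}\|f_g\|\le CN$. Convexity of the squared loss in $f$ now gives

$$L(\theta)-L(\theta^0)\ge(b_n-C\epsilon_n)N\ge0.$$

Since $L(\theta^0)$ is at least the oracle value, part (i) follows.

Next, let $\hat\theta$ be any local minimizer. For inactive $g$, Lemma 2 and $\hat\Sigma_g\ge0$ give $\langle R_g(\hat f),\hat f_g\rangle\le C\epsilon_n\|\hat f_g\|$. Multiply one inactive block by $t$ and differentiate $L$ at $t=1$. For an inactive pair, this gives

$$\lambda_{2,jm}\|\hat\alpha_{jm}\|_2=2\langle R_{jm}(\hat f),\hat f_{jm}\rangle\le C\epsilon_n\|\hat\alpha_{jm}\|_2.$$

Thus $\hat\alpha_{jm}=0$ whenever $\sqrt n\,\lambda_{2,jm}\to\infty$. For inactive $j$, every term containing $j$ is inactive, and so

$$\lambda_{1j}\|\hat\beta_j\|_2=2\sum_{g\ni j}\langle R_g(\hat f),\hat f_g\rangle\le C\epsilon_n\Big(1+\sum_{m\ne j}\|\hat\alpha_{jm}\|_2\Big)\|\hat\beta_j\|_2.$$

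If the orphan blocks are bounded by $B$, this forces $\hat\beta_j=0$, and then $\hat f_{jm}=0$ for all $m$. This proves part (ii).

Under the condition of part (iii), the inequality for pairs also removes the orphan blocks. All inactive blocks of every local minimizer then vanish, which proves part (iii). □

## Appendix B: Some lemmas and their proofs

Define $f^\circ$ by placing the truncated true coefficients on the empirical bases:

$$f_j^\circ=\sum_k\beta^*_{jk}\hat\phi_{jk},\qquad f^\circ_{jm}=\sum_{k,l}\gamma^*_{jm,kl}\,\hat\phi_{jk}\otimes\hat\phi_{ml}.$$

We repeatedly use the fact that an average of $n$ independent copies of a Hilbert space valued variable $Z$ has mean squared error at most $E\|Z\|^2/n$.

**Lemma 1** *Assume (A1)–(A4). With probability tending to one, $\tau_{jk}/2\le\hat\tau_{jk}\le2\tau_{jk}$ for all $k\le K_j$. Moreover,*

$$\sum_{k\le K_j}k^{-b}\|\hat\phi_{jk}-\phi_{jk}\|=O_p(K/\sqrt n). \tag{18}$$

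*If (A7) also holds, then $\|f^\circ-f^*\|^2=O_p(K^{1-2b})$.*

*Proof.* Drop the subscript $j$, except in $K_j$, and write

$$\Delta=\hat\Sigma-\Sigma=\Big(n^{-1}\sum_iX_i\otimes X_i-\Sigma\Big)-\bar X\otimes\bar X.$$

By (A1), (A3) and the Cauchy–Schwarz inequality, $E\|\Delta\|\le Cn^{-1/2}$ and $E\|\Delta\phi_k\|\le C(\tau_k/n)^{1/2}$. Thus $\|\Delta\|=o_p(K^{-a-1})$ by (10).

Weyl's inequality states that $\sup_l|\hat\tau_l-\tau_l|\le\|\Delta\|$. It gives the eigenvalue bounds. With (A2), it also gives $|\hat\tau_l-\tau_k|\ge ck^{-a-1}$ for $k\le K_j$ and all $l\ne k$. Expanding in a complete eigenbasis of $\hat\Sigma$, we obtain

$$\|\Delta\phi_k\|^2=\sum_{l\ge1}(\hat\tau_l-\tau_k)^2\langle\phi_k,\hat\phi_l\rangle^2\ge ck^{-2a-2}\big(1-\langle\phi_k,\hat\phi_k\rangle^2\big)\ge\tfrac c2k^{-2a-2}\|\hat\phi_k-\phi_k\|^2.$$

The sum in (18) is therefore at most $C\sum_kk^{a+1-b}\|\Delta\phi_k\|$. This bound has expectation at most $Cn^{-1/2}\sum_kk^{a/2+1-b}\le CK/\sqrt n$, which proves (18).

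Under (A7), $|\gamma^*_{jm,kl}|\le C(kl)^{-b}$, so the omitted coefficients of each $f_g^*$ have squared sum $O(K^{1-2b})$. By (18) and the triangle inequality, changing the basis in the retained part costs $O_p(K/\sqrt n)$ in norm. Now use (10). □

**Lemma 2** *Assume (A1)–(A4) and (A6), and write $R_g(f)=\hat\Sigma_g(f_g^*-f_g)+D_g(f)$. There is $\epsilon_n=O_p(n^{-1/2})$ such that, for all $f$ and $g$,*

$$\|D_g(f)\|\le\epsilon_n(1+\|f\|),\qquad\|\hat\Sigma_g^{-1/2}\hat P_gD_g(f)\|\le K^{|g|/2}\epsilon_n(1+\|f\|).$$

*Proof.* We treat two cases together. In the first, $T_j=I$ and $d=1$. In the second, $T_j=(\Sigma_j+K^{-a}I)^{-1/2}$ and $d=K$. Put $T_{jm}=T_j\otimes T_m$ and $\rho_g=(d^{|g|}/n)^{1/2}$.

Since $\sum_{k\ge1}\min(1,K^ak^{-a})\le CK$, Minkowski's inequality and (A3) give, in both cases,

$$(E\|T_jX_j\|^4)^{1/2}\le C\sum_{k\ge1}\tau_{jk}\|T_j\phi_{jk}\|^2\le Cd.$$

By independence, $E\|T_gX_g\|^4\le Cd^{2|g|}$. The Cauchy–Schwarz inequality and the independence of $\varepsilon$ then show that $T_gX_g\otimes X_h$ and $YT_gX_g$ have second moments $O(d^{|g|})$.

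If $g\ne h$, some centered predictor occurs in exactly one of the two terms, so $E(X_g\otimes X_h)=0$. Also $E(X_g\otimes X_g)=\Sigma_g$. Consequently, in norm,

$$\frac1n\sum_iT_gX_{ig}\otimes X_{ih}=1_{\{g=h\}}T_g\Sigma_g+O_p(\rho_g),\qquad\frac1n\sum_iY_iT_gX_{ig}=T_g\Sigma_gf_g^*+O_p(\rho_g). \tag{19}$$

To account for centering, note that $E\|T_j\bar X_j\|^2\le Cd/n$ and

$$\tilde X_{i,jm}-X_{i,jm}=-\bar X_j\otimes\tilde X_{im}-X_{ij}\otimes\bar X_m.$$

Thus $n^{-1}\sum_i\|T_g(\tilde X_{ig}-X_{ig})\|^2=O_p(\rho_g^2)$ for every term. By the Cauchy–Schwarz inequality, (19) remains true with $\tilde X$ in place of $X$.

Taking $g=h=j$ gives $\|T_j(\hat\Sigma_j-\Sigma_j)\|=O_p(\rho_j)$. Since $\|T_j\Sigma_j\|\le C$, tensor products give $\|T_g(\hat\Sigma_g-\Sigma_g)\|=O_p(\rho_g)$. Substituting in the definition of $R_g$, we obtain

$$\|T_gD_g(f)\|\le O_p(\rho_g)(1+\|f\|)$$

uniformly in $f$. The first case is the first assertion. In the second case,

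$$\|\hat\Sigma_j^{-1/2}\hat P_jT_j^{-1}\|^2=\|\hat\Sigma_j^{-1/2}\hat P_j(\Sigma_j+K^{-a}I)\hat P_j\hat\Sigma_j^{-1/2}\|\le1+\frac{\|\hat\Sigma_j-\Sigma_j\|+K^{-a}}{\hat\tau_{jK_j}}=O_p(1).$$

This bound passes to tensor products and gives the second assertion. □

**Lemma 3** *Assume (A1)–(A4) and (A6). There is a constant $C$ such that, with probability tending to one, every local minimizer and every oracle estimator satisfies $\|\hat f\|\le C$. If (A7) also holds, then for $s=0,1$,*

$$\sum_k(y_{jk}-\beta^*_{jk})^2=O_p(K^{1-2b}),\qquad\sum_{k,l}\hat\tau_{ml}^s(y_{jm,kl}-\gamma^*_{jm,kl})^2=O_p(K^{(2-s)a+2}/n+K^{1-2b}).$$

*Proof.* By (4), $y_g-\hat P_gf_g^*=\hat\Sigma_g^{-1}\hat P_gD_g(\hat f)$. Lemma 2 therefore gives

$$\|\hat\Sigma_g^{1/2}(y_g-\hat P_gf_g^*)\|^2\le K^{|g|}\epsilon_n^2(1+\|\hat f\|)^2. \tag{20}$$

In coordinates, the left side is a sum of squares with weights $\hat\tau_{jk}$ or $\hat\tau_{jk}\hat\tau_{ml}$. By Lemma 1, removing one eigenvalue from the weights costs at most a factor $CK^a$. Removing all of them and using (10) yields

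$$\|y\|\le\|f^*\|+o_p(1)(1+\|\hat f\|).$$

On the other hand, (7) gives $\|\hat f_{jm}\|\le\|y_{jm}\|$ and $\sum_kq_{jk}\le C\sum_{m\ne j}\|y_{jm}\|^2$. With (9), this shows that $\|\hat f\|\le C\|y\|$. Combining the two inequalities bounds $\|\hat f\|$.

The right side of (20) is now $O_p(K^{|g|}/n)$. Remove the unwanted weights as before. The remaining assertions follow from (10) and Lemma 1, because $\|\hat P_gf_g^*-f_g^\circ\|\le\|f_g^*-f_g^\circ\|$. □

## Appendix C: Proofs for the counterexamples

### C.1 Proof of Proposition 1

*The interaction.* By (2), $\|\hat f_{12}-f_{12}^*\|\ge\|(I-\hat P_1)f_1^*\|$. Apply (18) at truncation level $2K$, which also satisfies (A4). Comparing $f_1^*$ with $\sum_{k\le2K}k^{-8}\hat\phi_{1k}$ gives

$$\|(I-\hat P_1)f_1^*\|\ge\Big(\sum_{K<k\le2K}k^{-16}\Big)^{1/2}-\Big(\sum_{k>2K}k^{-16}\Big)^{1/2}-O_p(K^{-9})\ge cK^{-15/2}.$$

This proves the second assertion.

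*The main effects.* Put $M=\lfloor n^{3/100}\rfloor$, and write $z_{kl}=y_{12,kl}$. Drop the pair subscript from $e$, $\hat\alpha$ and $\hat\gamma$. By Lemma 3, the arrays $(y_{1k})$ and $(z_{kl})$ lie within Euclidean distance $O_p(n^{-1/4})=o_p(M^{-8})$ of the true arrays. In particular, $y_{1k}$ and $z_{k1}$ equal $k^{-8}\{1+o_p(1)\}$ uniformly in $k\le M$.

Lemma 1 gives $\|f^\circ-f^*\|=O_p(n^{-3/8})$, while $M^{-16}\asymp n^{-12/25}$. It therefore suffices to prove that $\max_j\|\hat\beta_j-\beta^*_j\|_2\ge cM^{-8}$. This is immediate unless

$$|\hat\beta_{21}-1|\le\tfrac12\qquad\text{and}\qquad|k^8\hat\beta_{1k}-1|\le\tfrac12\quad\text{for all }k\le M,$$

so assume these inequalities. For $k\le M$, we then have $|\hat\alpha_{k1}|\le C$ by (7), and

$$s_k:=\hat\tau_{1k}\hat\tau_{21}\hat\beta_{1k}^2\hat\beta_{21}^2\asymp k^{-20}.$$

By (5), $|e_{11}|\le Cn^{-1/2}$, so $\hat\alpha_{11}\ge c$. Hence $\mu:=n^{-1/2}/(2\|\hat\alpha\|_2)\le Cn^{-1/2}$. Equations (5) and (7) give

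$$s_ke_{k1}=\mu\hat\gamma_{k1},\qquad\mu\hat\alpha_{kl}^2=\hat\tau_{1k}\hat\tau_{2l}e_{kl}\hat\gamma_{kl}\le\hat\tau_{1k}\hat\tau_{2l}z_{kl}^2. \tag{21}$$

Over the entries outside $\{(k,1):k\le M\}$, the last expression sums to at most $CM^{-19}+o_p(M^{-16})$. Thus

$$\frac1{4n}=\mu^2\|\hat\alpha\|_2^2\le C(\mu^2M+\mu M^{-16}).$$

If $\mu\le M^{-20}$, the right side would be $O(M^{-36})=o(1/n)$. So $\mu>M^{-20}$, and the index $k=\lceil\mu^{-1/20}\rceil$ satisfies $k\le M$ and $s_k\asymp\mu$.

For this $k$, (7) and (21) give $e_{k1}\asymp\hat\gamma_{k1}\asymp k^{-8}$, and hence $q_{1k}\ge ck^{-16}$. By (8),

$$\hat\beta_{1k}-y_{1k}\ge ck^{-8}-Ck^4n^{-1/2}.$$

Since $M^{12}n^{-1/2}\to0$, we conclude that $\hat\beta_{1k}-k^{-8}\ge ck^{-8}\ge cM^{-8}$. □

### C.2 Proof of Proposition 2

Neither Sect. 2.3 nor Lemma 1 uses (A6). Suppose that a local minimizer has $\hat\beta_2=0$. Then $\hat\alpha_{12}=0$ by (5), and (6) gives $\|\hat P_jR_j(\hat f)\|\le\lambda_{1j}/2$ for $j=1,2$. With $v=f_1^*-\hat f_1$,

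$$R_j(\hat f)=\frac1n\sum_i\big(\langle v,\tilde X_{i1}\rangle+\varepsilon_i\big)\tilde X_{ij}.$$

The case $j=1$ gives $\|\hat\Sigma_1\hat P_1v\|=O_p(n^{-1/2})$, so $\|\hat P_1v\|=O_p(K^4n^{-1/2})$. By (18), $\hat P_1$ is within $O_p(K^9n^{-1/2})=O_p(n^{-8/25})$ of the projection onto $\phi_1,\dots,\phi_K$. Therefore

$$v=\hat P_1v+(I-\hat P_1)f_1^*=\sum_{k>K}k^{-8}\phi_k+O_p(n^{-8/25}).$$

The sample cross-covariance operator has error $O_p(n^{-1/2})$, and $\|\hat\phi_{21}-\phi_1\|=O_p(K/\sqrt n)$ by (18). Since $E(\xi_{1k}\xi_{21})=k^{-3}/2$, we obtain

$$\langle R_2(\hat f),\hat\phi_{21}\rangle=\frac12\sum_{k>K}k^{-11}+O_p(n^{-8/25})\ge cn^{-1/5}.$$

For large $n$, this contradicts $\|\hat P_2R_2(\hat f)\|\le n^{-1/3}/2$. □
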